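# Efficient assisted estimation of a Gaussian graphical model with randomly oriented regulators

Claude

*Autonomous unpublished manuscript*

## Abstract

The assisted graphical model (AGM) estimates a gene network from the sum of two matrices: the covariance explained by regulators and the residual covariance. We ask how much information is lost by adding them. We consider Gaussian data on $p$ genes, $p$ regulators and $n$ subjects, with $p/n\to\gamma\in(0,\infty)$. The sparse graph is known, the regulation coefficients are known or much sparser than the network, and risk is averaged over a uniformly random orientation of the canonical directions. A one-step estimator based on the sum can at best double the effective sample size. We show that products of the two matrices do better, by a factor that is unbounded over the canonical correlations for every $\gamma$. When the canonical correlations take two values, we find the exact asymptotic minimax constant for every $\gamma$, as an integral over the roots of a quartic. An estimator that does not know the correlations comes arbitrarily close to it. For general canonical correlations we give upper and lower bounds. These meet as $\gamma\to\infty$ and, for nonatomic limiting spectra, as $\gamma\to0$.

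**Keywords:** assisted analysis; graphical model; minimax efficiency; nuisance parameter; random matrix

## 1 | INTRODUCTION

Gene expressions are often measured together with regulators such as copy number variations. One use of regulators is to adjust for them, which changes the target to a conditional network.[2] Assisted analysis keeps the marginal precision matrix $\Theta$ of the expressions as the target, and uses the regulators to estimate it more accurately.[1,3]

The AGM of Fan et al[1] starts from the regression $Y=XB+W$. In the graphical Lasso, it replaces the sample covariance of $Y$, wholly or partly, by
$$\bar S=\hat B^\top S_X\hat B+S_{\hat W}.\tag{1}$$
Its convergence rate is that of the unassisted method, while its simulated errors are smaller. The benefit therefore has to be studied at the level of constants.

The two terms of (1) estimate unstructured matrices, and only their sum determines $\Theta$. It is tempting to think that nothing is lost by adding them. However, $\bar S$ is much more accurate in some directions than in others, and those directions can be seen only in the separate terms. They form a nuisance parameter with order $p^2$ coordinates, which cannot be estimated consistently when $p$ is comparable to $n$. *How much of this information can be used?*

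In this article, we answer the question for randomly oriented regulators and a known graph. An elementary variance calculation shows that a one-step estimator based on $\bar S$ is worth at most twice the sample size. We construct estimators from polynomials in the two noncommuting terms of (1), and show that they can be worth any multiple of it. When the canonical correlations take two values, these estimators approach the minimax risk, which we compute explicitly.

Existing efficiency theory for sparse precision matrices[4,5] concerns expression data alone. That a large nuisance parameter can put a classical bound out of reach is a theme of Robins and Ritov.[6] Our evaluation of a posterior mean is related to the theory of rotation-equivariant estimators,[7–9] their polynomial approximation,[10] and Haar-measure Bayes rules for covariance matrices.[11] In those works the rotated matrix is the target, whereas here it is a nuisance. The closest analogue we know of is the estimation of a rank-one signal in rotationally invariant noise,[12] which involves a single observed matrix. Spectra of signed combinations of sample covariance matrices have been studied by Fan and Johnstone.[13] To our knowledge, the optimal constant for assisted network estimation has not been determined before.

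Section 2 presents the model, the estimator and the theorems. Section 3 gives examples, and Section 4 discusses what remains open. Proofs are in the Appendix.

## 2 | METHODS

Each subject provides $\mathbf y=B^\top\mathbf x+\mathbf w$, where $\mathbf x$ and $\mathbf w$ are independent centered Gaussian vectors in $\mathbb R^p$ and $B$ is invertible. Let $\Sigma=\operatorname{cov}(\mathbf y)=\Theta^{-1}$. For a $p\times p$ matrix $A$, write $\|A\|$ for its spectral norm, $\tau(A)=\operatorname{tr}(A)/p$, and $A^\circ=A-\tau(A)I$.

### 2.1 | The regulation spectrum

Write
$$R=\Theta^{1/2}B^\top\Sigma_XB\,\Theta^{1/2}=O\operatorname{diag}(r_1,\dots,r_p)O^\top.\tag{2}$$
The $r_j$ are the squared canonical correlations between $\mathbf x$ and $\mathbf y$. We treat them as fixed. The matrix $O$ is an unobserved random effect, drawn once from the Haar measure on the orthogonal group. Given $O$, the subjects are iid. Expectations include the average over $O$.

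Let $\mathcal L$ be the space of symmetric matrices supported on the diagonal and the edges of a known graph. Let $d=\dim\mathcal L$, and let $k$ be one plus the maximum degree. For a constant $M>1$, let $\mathcal K$ consist of the matrices in $\mathcal L$ with eigenvalues in $[1/M,M]$. Define
$$\mathcal R_n=\inf_{\hat\Theta}\ \sup_{\Theta\in\mathcal K,\,B}E\|\Sigma^{1/2}(\hat\Theta-\Theta)\Sigma^{1/2}\|_F^2,\qquad \mathcal E_n=\frac{2d/n}{\mathcal R_n}.$$
The loss is the quadratic approximation to four times the Kullback–Leibler divergence. Without regulators the minimax risk is $(2+o(1))d/n$ (Appendix A). Thus $n$ assisted subjects are worth $\mathcal E_nn$ unassisted ones.

**Remark 1. The random orientation.** The simulations of Fan et al[1] use (2), with the eigenvectors of $\Sigma$ as the columns of $O$. We replace that basis by a generic one. This is a real assumption. It implies that $B^\top\Sigma_XB$ is on average proportional to $\Sigma$, and our results are not worst-case statements in $O$.

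### 2.2 | Polynomial assisted estimation

Call the case $\Theta=I$ the *reference model*. In that model, put $\Sigma_1=R$, $\Sigma_2=I-R$, $U=XB$, $S_1=U^\top U/n$ and $S_2=W^\top W/n$. For a word $F=S_{a_1}\cdots S_{a_l}$ with $l\ge1$, define
$$\kappa(F)=\lim\Big\{\tau(F)+\sum_{j=1}^{l-1}\tau(S_{a_1}\cdots S_{a_j})\,\tau(S_{a_{j+1}}\cdots S_{a_l})\Big\}.\tag{3}$$
Set $\kappa(I)=0$ and extend linearly. For a symmetric noncommutative polynomial $f=f(S_1,S_2)$, put $v(f)=\gamma^{-1}\lim\tau\{(f^\circ)^2\}$. Under the conditions below, these limits exist in probability and are nonrandom.

The number $\kappa(f)$ measures how strongly $f$ responds to an error in $\Theta$, and $v(f)$ measures its noise. Define
$$\underline{\mathcal E}=\sup_f\{2\kappa(f)-v(f)\}=\sup_f\frac{\kappa(f)^2}{v(f)}.$$

The estimator depends on a degree $\ell$ and a constant $\eta\in(0,1)$.

1. Set aside $n_0=\lceil\eta n\rceil$ subjects, and let $S^{(0)}$ be the second moment matrix of their expressions. Let $\mathcal N_j$ consist of gene $j$ and its neighbors. Form the matrix whose $j$th column equals $(S^{(0)}_{\mathcal N_j\mathcal N_j})^{-1}e_j$ on $\mathcal N_j$ and zero elsewhere. Let $\tilde\Theta$ be its symmetric part, or $I$ if that is not positive definite.

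2. If $B$ is known, put $\hat B=B$. Otherwise estimate each column by the Lasso, with tuning parameter a large constant times $\sqrt{\log p/n}$, and truncate the singular values of the result at $M$. Compute the two terms of (1) from the other $n_1=n-n_0$ subjects, with divisor $n_1$. Multiply each on both sides by $\tilde\Theta^{1/2}$ to obtain $\tilde S_1$ and $\tilde S_2$.

3. Let $f_i$ run over the polynomials $F+F^\top$, for words $F$ of length $1$ to $\ell$, evaluated at $(\tilde S_1,\tilde S_2)$. Compute $\hat\kappa_i$ from (3) without the limit. Put $\hat\Gamma_{ij}=(n_1/p)\tau(f_i^\circ f_j^\circ)$, $\hat c=(\hat\Gamma+\eta I)^{-1}\hat\kappa$, and
$$\hat H=\frac{\sum_i\hat c_if_i^\circ}{\hat c^\top\hat\kappa}+\{\tau(\tilde S_1+\tilde S_2)-1\}I.$$

4. Return
$$\hat\Theta=\operatorname*{argmin}_{\Theta\in\mathcal K}\big\|\tilde\Theta^{-1/2}\Theta\tilde\Theta^{-1/2}-I+\hat H\big\|_F.\tag{4}$$

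Step 3 is a form of score matching.[14] The response (3) is a free difference quotient of the kind used in Voiculescu's free Fisher information.[15]

**Remark 2. Relation to the AGM.** The choice $f=S_1+S_2$ gives a scoring step for the unpenalized AGM criterion based on $\bar S$. In the eigenbasis of $R$, an off-diagonal entry of $S_1+S_2$ has variance $V(r_i,r_j)/n$, where
$$V(r,r')=rr'+(1-r)(1-r').$$
If $\bar r$ is the limiting mean of the $r_j$, then $\kappa(f)=1$ and $v(f)=\bar r^2+(1-\bar r)^2\ge1/2$. This choice is therefore worth at most 2. It makes no use of the fact that $V$ is small when one direction is mostly regulated and the other mostly unregulated.

### 2.3 | Statistical properties

**Condition 1.** $p/n\to\gamma\in(0,\infty)$ and $k^2/n\to0$.

**Condition 2.** All $r_j$ lie in $[\epsilon,1-\epsilon]$ for a fixed $\epsilon>0$. Their empirical distribution converges weakly to a law $\mu$, with mean $\bar r$.

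**Condition 3.** The singular values of $B$ lie in $[1/M,M]$. Either $B$ is known, or it ranges over such matrices with at most $b\ge1$ nonzero entries per column, where $b\log p=o(d/p)$.

The second alternative in Condition 3 asks that the average degree of the network dominate $b\log p$. No lower bound on the nonzero entries of $B$ is needed.

In the reference model, let $Z$ be the $2n\times p$ matrix that stacks $U$ and $W$. With $p_*=p(p+1)/2-1$, define
$$N=\Sigma_1^{-1}S_1+\Sigma_2^{-1}S_2,\qquad \hat N=E(N\mid Z),\qquad \mathcal I_n=\frac{n}{2p_*}E\|\hat N^\circ\|_F^2,$$
and let $\overline{\mathcal E}=\limsup\mathcal I_n$. The quantity $\mathcal I_n$ is the Fisher information per direction after $O$ has been integrated out.

**Theorem 1.** *Under Conditions 1 to 3,*
$$\underline{\mathcal E}\le\liminf\mathcal E_n\le\limsup\mathcal E_n\le\overline{\mathcal E}.$$
*For every $\varepsilon>0$, there are $\ell$ and $\eta$ such that the maximum risk of (4) is at most $(1/\underline{\mathcal E}+\varepsilon)\,2d/n$ for all large $n$.*

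The main result is that the two bounds coincide for two-level spectra. Suppose that every $r_j$ equals one of two constants $r_-<r_+$, with limiting proportions $\rho_-,\rho_+>0$. Define
$$\phi(r)=\frac1r-\frac1{1-r}+\frac{\gamma\rho_+}{r_--r}+\frac{\gamma\rho_-}{r_+-r}.$$
Let $\mathcal S$ be the set of real $x\neq0$ for which the quartic equation $\phi(r)=x$ has a nonreal root. For $x\in\mathcal S$, there is exactly one root $\zeta(x)$ in the upper half-plane and exactly one root $g(x)$ in $(r_-,r_+)$.

**Theorem 2.** *Under Conditions 1 to 3 and the two-level assumption, $\mathcal E_n$ converges to*
$$\underline{\mathcal E}=\overline{\mathcal E}=\int\Big(\frac{\bar r}{r}+\frac{1-\bar r}{1-r}\Big)d\mu(r)-\frac1{\pi\gamma^2}\int_{\mathcal S}x^2\{g(x)-r_-\}\{r_+-g(x)\}\operatorname{Im}\zeta(x)\,dx.\tag{5}$$

Thus no estimator improves asymptotically on the family (4), even if it is given $B$ and the $r_j$. The next theorem treats general spectra.

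**Theorem 3.** *Assume Conditions 1 to 3.*

*(a) Suppose that $\mu$ is symmetric about $1/2$. With $t=2r-1$ and $m_j=\int t^jd\mu$,*
$$2+\frac{m_2^2}{(1-m_2)(m_2+\gamma/2)+(m_4-m_2^2)/\gamma}\le\underline{\mathcal E}\le\overline{\mathcal E}\le1+\int\frac{d\mu}{1-t^2}.$$

*(b) If $\mu$ has no atoms, then as $\gamma\to0$ both $\underline{\mathcal E}$ and $\overline{\mathcal E}$ tend to $\iint V(r,r')^{-1}d\mu(r)d\mu(r')$.*

*(c) For all sufficiently large $\gamma$, $\ 2-C/\gamma\le\underline{\mathcal E}\le\overline{\mathcal E}\le2+C/\sqrt\gamma$, where $C$ depends only on $\epsilon$.*

By (a), every nondegenerate symmetric spectrum is worth strictly more than a doubling, at every $\gamma$. By (b), the optimal variance for small $\gamma$ approaches the harmonic mean of $V$, whereas $\bar S$ achieves the arithmetic mean. By (c), the advantage over doubling disappears as $\gamma\to\infty$.

The lower bound on the risk is local: it holds in a shrinking neighborhood of any interior point of $\mathcal K$ with eigenvalues bounded away from $1/M$ and $M$. The upper bound extends to an unknown graph on any subset of $\mathcal K$ where the graph can be selected with error probability $o(1/n)$.

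### 2.4 | Computation

For fixed $\ell$, the procedure needs a Lasso fit per gene, a fixed number of matrix products, and the convex program (4). The lower bound in Theorem 3(a) uses only $S_1+S_2$ and $S_1S_2+S_2S_1$. In whitened coordinates, the latter is the gradient of the convex function
$$\Theta\mapsto n^{-2}\sum_{i,j}(\mathbf u_i^\top\Theta\,\mathbf w_j)^2,\qquad \mathbf u_i=B^\top\mathbf x_i.$$
The extra information thus comes from comparing the regulated part of one subject with the residual of *another*.

## 3 | EXAMPLES

The following values are consequences of Theorem 3, not simulation results.

**Example 1.** Let half of the $r_j$ equal $(1-t)/2$ and half equal $(1+t)/2$. The limit (5) satisfies
$$2+\frac{t^2}{1-t^2}\cdot\frac{2t^2}{\gamma+2t^2}\ \le\ \lim\mathcal E_n\ \le\ 2+\frac{t^2}{1-t^2}.$$
For every fixed $\gamma$, it tends to infinity as $t\to1$, while $\bar S$ is worth 2. With $\gamma=1/2$, it exceeds 3.2 for levels $(0.1,0.9)$ and 5.2 for levels $(0.05,0.95)$.

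**Example 2.** If $\mu$ is uniform on $(0.4,0.6)$, then $\overline{\mathcal E}<2.014$ for every $\gamma$, so $\bar S$ is almost efficient. The spectra simulated by Fan et al[1] in their first two examples are intervals of width at most 0.2. A substantial gain from products requires a more dispersed spectrum.

## 4 | DISCUSSION

The worth of regulators depends on the spread of the canonical correlations as well as on their mean. Adding the fitted and residual covariance matrices discards the information in this spread. In the model studied here, part of it can be recovered at every finite aspect ratio.

We have not proved that $\underline{\mathcal E}=\overline{\mathcal E}$ for general $\mu$ at finite $\gamma$. With three or more levels, the posterior of $O$ no longer depends on a single linear combination of $S_1$ and $S_2$, and the argument of Appendix B does not apply. We also leave open the worst case over $O$, graph selection with weak edges, and bounded-degree networks with unknown $B$.

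## APPENDIX A

## PROOF OF THEOREM 1

### A.1 | Preliminaries

Throughout, $C$ denotes a constant that does not depend on $n$. We use three standard facts about the reference model.

**(F1)** The norms $\|S_a\|$ have bounded moments of every order. Outside an event of exponentially small probability they are bounded, and for $\gamma\le1$ we have $\|S_a-\Sigma_a\|\le C\sqrt\gamma$ with an absolute constant.[16]

**(F2)** For any word in $R,S_1,S_2$, the mean of its normalized trace converges to a polynomial in $\gamma$, by Wick's formula. The variance is $O(n^{-2})$, by the Gaussian Poincaré inequality.

**(F3)** For $p\ge3$, the traceless symmetric matrices form an absolutely irreducible representation of $SO(p)$, of dimension $p_*$. Hence, if the symmetric random matrices $A,A'$ have a conjugation-invariant joint law and $H$ is traceless and symmetric, then
$$E\{\operatorname{tr}(HA)\operatorname{tr}(HA')\}=\|H\|_F^2\,E\operatorname{tr}(A^\circ A'^\circ)/p_*.$$

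Put $\langle A,A'\rangle_n=\frac n{2p_*}E\operatorname{tr}(A^\circ A'^{\circ\top})$. Then $\mathcal I_n=\|\hat N\|_n^2$ and $\|f\|_n^2\to v(f)$.

Let $\partial f[h]$ be the derivative at $s=0$ of $f$ evaluated at the matrices $(I-sh)^{-1/2}S_a(I-sh)^{-1/2}$.

**Lemma 1.** *Let $f$ be a symmetric polynomial and $h$ a fixed symmetric matrix. Then $E(\partial f[h])^\circ=\kappa_nh^\circ$, where $\kappa_n\to\kappa(f)$. If $P$ is the orthogonal projection onto a $d$-dimensional space of symmetric matrices containing $I$ and $h$, then*
$$E\|P(\partial f[h])^\circ-\kappa(f)h^\circ\|_F^2\le Cd\|h\|^2/p+o(1)\|h\|_F^2,$$
*uniformly in $h$ and $P$.*

*Proof.* Each $S_a$ has derivative $(hS_a+S_ah)/2$. So $\partial f[h]=\sum_jA_jhB_j$ for polynomials $A_j,B_j$, and $\kappa(f)=\lim\sum_j\tau(A_j)\tau(B_j)$ by (3).

Conjugate $(S_1,S_2)$ by an independent Haar matrix $Q\in SO(p)$. This leaves their law unchanged. Given $(S_1,S_2)$, the $Q$-average of $(\partial f[h])^\circ$ is an equivariant linear function of $h$, and so equals $\kappa_Sh^\circ$ for a scalar $\kappa_S$.

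The trace of $\partial f$ on symmetric matrices is $\frac12\sum_j\{\operatorname{tr}A_j\operatorname{tr}B_j+\operatorname{tr}(A_jB_j^\top)\}$. Removing the identity direction and dividing by $p_*$ shows that $\kappa_S\to\kappa(f)$ in $L^2$, by (F1) and (F2).

For $\|H\|_F=1$, the function $Q\mapsto\operatorname{tr}(HQA_jQ^\top hQB_jQ^\top)$ has Lipschitz constant at most $4\|A_j\|\|B_j\|\|h\|$ in the Frobenius metric. An $L$-Lipschitz function on $SO(p)$ has variance at most $CL^2/p$.[17] Summing over an orthonormal basis of the traceless part of the range of $P$ proves the bound. ∎

### A.2 | The score and the lower bound on the risk

Given $O$, the density of $Z$ is proportional to $\exp(-\frac n2\operatorname{tr}N)$, with a constant that is free of $O$. Let $q$ be its Haar average. For any matrix $A$,
$$\frac{d}{ds}\log q(Ze^{sA})\Big|_{s=0}=-n\operatorname{tr}(\hat NA).$$
Since $q$ is invariant under right rotations, this vanishes for antisymmetric $A$. Therefore $\hat N$ is symmetric.

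Fix $B$ and reveal it. At a general $\Theta$, the data are equivalent to a matrix distributed as $Z\Theta^{-1/2}$, with density $\det(\Theta)^nq(\cdot\,\Theta^{1/2})$. The score in the direction $\Theta^{1/2}H\Theta^{1/2}$ is therefore
$$-\tfrac n2\operatorname{tr}\{H(\hat N-2I)\}.\tag{A1}$$
For traceless $H$ of unit Frobenius norm, its variance is $n\mathcal I_n/2$ by (F3). For $H=I/\sqrt p$, its variance is at most $n$, because $n\operatorname{tr}N\sim\chi^2_{2np}$.

Now differentiate $E\operatorname{tr}(Hf)$ along $\Theta=I+sH$, with $H$ traceless. Lemma 1, (A1) and (F3) give $\kappa_n=\langle f,\hat N\rangle_n$. Consequently,
$$\mathcal I_n-\|f-\hat N\|_n^2\longrightarrow2\kappa(f)-v(f).\tag{A2}$$

Fix $\Theta_0\in\mathcal K$ with eigenvalues bounded away from $1/M$ and $M$, for example $\Theta_0=I$. Let $E_1,\dots,E_d$ be the orthonormal coordinate basis of $\mathcal L$, and put $\Theta_\vartheta=\Theta_0+\sum_j\vartheta_jE_j$.

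Give the $\vartheta_j$ independent squared-cosine densities on $[-T/\sqrt n,T/\sqrt n]$. Each has Fisher information $\pi^2n/T^2$. Since $\|\Theta_\vartheta-\Theta_0\|\le Tk/\sqrt n\to0$, the prior is eventually supported in $\mathcal K$.

Let $\mathcal J_\vartheta$ have entries $\operatorname{tr}(\Theta_\vartheta^{-1}E_i\Theta_\vartheta^{-1}E_j)$, and let $\mathcal F_\vartheta$ be the Fisher information matrix. The space $\Theta_\vartheta^{-1/2}\mathcal L\Theta_\vartheta^{-1/2}$ has an orthonormal basis consisting of $I/\sqrt p$ and $d-1$ traceless matrices. Hence
$$\operatorname{tr}(\mathcal J_\vartheta^{-1}\mathcal F_\vartheta)\le\tfrac n2(d\,\mathcal I_n+2).$$

Uniformly on the support of the prior, the loss is $1+o(1)$ times $\|\Theta_0^{-1/2}(\hat\Theta-\Theta)\Theta_0^{-1/2}\|_F^2$. Projecting $\hat\Theta$ onto $\mathcal L$ in this fixed norm can only reduce that quantity. Also $\mathcal J_\vartheta=(1+o(1))\mathcal J_0$ in the Loewner order, and $\mathcal J_0\succeq M^{-2}I$. The multivariate van Trees inequality[18] gives
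$$E(\hat\vartheta-\vartheta)^\top\mathcal J_0(\hat\vartheta-\vartheta)\ge\frac{d^2}{E\operatorname{tr}(\mathcal J_0^{-1}\mathcal F_\vartheta)+\pi^2nT^{-2}\operatorname{tr}\mathcal J_0^{-1}}.$$
It follows that $\limsup\mathcal E_n\le\overline{\mathcal E}+2\pi^2M^2/T^2$. Let $T\to\infty$.

### A.3 | The risk of the estimator

Fix $\ell$ and $\eta$. All bounds below are uniform in $(\Theta,B)$.

**The pilot.** Put $h=I-\tilde\Theta^{-1/2}\Theta\tilde\Theta^{-1/2}$ and $\tilde{\mathcal L}=\tilde\Theta^{-1/2}\mathcal L\tilde\Theta^{-1/2}$. Both $I$ and $h$ belong to $\tilde{\mathcal L}$. Let $P$ be the projection onto this space.

We have $\Theta_{\mathcal N_j,j}=\Sigma_{\mathcal N_j\mathcal N_j}^{-1}e_j$. The errors $\xi_j=\|(S^{(0)}-\Sigma)_{\mathcal N_j\mathcal N_j}\|$ satisfy $E\xi_j^2\le C|\mathcal N_j|/n$. On an event $\mathcal A_0$ of probability $1-O(n^{-2})$, they also satisfy $\max_j\xi_j^2\le C(k+\log p)/n$.[16]

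On $\mathcal A_0$, the $j$th column in Step 1 has error at most $C\xi_j$. A matrix with at most $k$ nonzero entries per row has spectral norm at most $\sqrt k$ times its largest column norm. Therefore
$$\|h\|\le\delta_n:=C\sqrt{k(k+\log p)/n}\to0\quad\text{on }\mathcal A_0,\qquad E(\|h\|_F^2;\mathcal A_0)\le Cd/n.\tag{A3}$$

**Reduction to the reference model.** The law of the expressions does not depend on $O$. So $\tilde\Theta$ is independent of $O$ and of the remaining subjects. Let $S_a^h$ denote $\tilde S_a$ computed with the true $B$. By rotation invariance, given $\tilde\Theta$,
$$S_a^h=(I-h)^{-1/2}S_a(I-h)^{-1/2},$$
where $(S_1,S_2)$ follows the reference model with $n_1$ subjects. In the rest of this subsection, $\kappa$ and $v$ refer to the aspect ratio $\gamma/(1-\eta)$.

For a Gaussian design with bounded spectrum and $b\log p=o(n)$, the Lasso has squared error at most $Cb\log p/n$ per column, with probability $1-O(p^{-3})$.[19,20] Truncation is a projection onto a convex set containing $B$, so it does not increase the Frobenius error. Thus $\|\hat B-B\|_F^2=o(d/n)$ with probability $1-O(p^{-2})$.

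By this bound, (F1), (F2) and Chebyshev's inequality, there is an event $\mathcal A\subset\mathcal A_0$ of probability $1-o(1/n)$ on which:

- the norms of $S_a$ and $\tilde S_a$ are bounded;
- $\|\tilde S_a-S_a^h\|_F^2=o(d/n)$;
- the normalized traces of words of length at most $2\ell$ in $(\tilde S_1,\tilde S_2)$ are within $o(1)$ of their reference limits.

**Expansion.** For a fixed symmetric polynomial $f$, on $\mathcal A$,
$$\|f(\tilde S_1,\tilde S_2)-f(S_1,S_2)-\partial f[h]\|_F^2\le C\delta_n^2\|h\|_F^2+o(d/n).$$
Call a matrix *negligible* if its expected squared Frobenius norm on $\mathcal A$ is $o(d/n)$. Lemma 1 and (A3) give
$$Pf(\tilde S_1,\tilde S_2)^\circ=\kappa(f)h^\circ+Pf(S_1,S_2)^\circ+\text{negligible}.\tag{A4}$$
By (F3),
$$E\|Pf(S_1,S_2)^\circ\|_F^2=\{v(f)+o(1)\}\,2d/n_1.\tag{A5}$$

On $\mathcal A$, $\hat\Gamma$ and $\hat\kappa$ converge uniformly to deterministic limits $\Gamma$ and $\kappa\neq0$. The polynomial in Step 3 therefore converges coefficientwise to a polynomial $f$ with $\kappa(f)=1$ and $v(f)\le1/\beta_\eta$, where
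$$\beta_\eta=\kappa^\top(\Gamma+\eta I)^{-1}\kappa=\max_c\{2c^\top\kappa-c^\top\Gamma c-\eta\|c\|^2\}.$$
By (A3) to (A5), each $Pf_i^\circ$ has expected squared norm $O(d/n)$ on $\mathcal A$. Replacing the estimated coefficients by their limits is thus a negligible change.

For the scalar part of $\hat H$, note that given $h$ and $O$, the variable $\tau(S_1^h+S_2^h)$ has mean $\tau\{(I-h)^{-1}\}$ and variance $O(1/(np))$. Moreover,
$$p\,[\tau\{(I-h)^{-1}\}-1-\tau(h)]^2\le C\delta_n^2\|h\|_F^2.$$
So the scalar part is $\tau(h)I$ plus a negligible matrix. Altogether, $P\hat H-h=Pf(S_1,S_2)^\circ+\text{negligible}$.

**Conclusion.** In the coordinates of (4), the estimator is the projection of $I-P\hat H$ onto a convex subset of $\tilde{\mathcal L}$ that contains $I-h$. On $\mathcal A$, its loss is therefore at most $(1-\delta_n)^{-2}\|P\hat H-h\|_F^2$. Off $\mathcal A$, the loss is at most $Cp$, which contributes $o(d/n)$. The maximum risk is at most
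$$\frac{2d}n\Big\{\frac1{(1-\eta)\beta_\eta}+o(1)\Big\}.$$
By continuity in the aspect ratio, $\liminf_{\eta\to0}\beta_\eta\ge2\kappa(f)-v(f)$ for every $f$ of degree at most $\ell$. Choosing $\ell$ large and then $\eta$ small proves Theorem 1. ∎

Without regulators, the same two arguments apply to a single Wishart matrix $S$. The score is $-\frac n2\operatorname{tr}\{H(S-I)\}$, the information $\mathcal I_n$ tends to 1, and $\kappa(S)=v(S)=1$. This gives the benchmark $(2+o(1))d/n$.

## APPENDIX B

## PROOF OF THEOREM 2

Since $R$ has two eigenvalues, both $R^{-1}$ and $(I-R)^{-1}$ are affine in $R$. This gives
$$N=A-RD,\qquad D=\frac{S_1}{r_-r_+}-\frac{S_2}{(1-r_-)(1-r_+)},$$
where $A$ is a fixed linear combination of $S_1$ and $S_2$. Hence $\hat N=A-\hat RD$, with $\hat R=E(R\mid Z)$. The posterior of $R$ is its prior tilted by $\exp\{\frac n2\operatorname{tr}(RD)\}$.

**Step 1: the limiting spectrum.** Let $P_\pm$ be the eigenprojections of $R$. By (F1) and (F2), the measures $\tau\{P_\pm\mathbf 1_{(\cdot)}(D)\}$ converge weakly in probability to compactly supported measures $\nu_\pm$. Put
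$$G_\pm(z)=\int\frac{d\nu_\pm(x)}{z-x},\qquad\Psi(r)=1+\frac{\gamma G_+}{r-r_-}+\frac{\gamma G_-}{r-r_+}.$$

Take $z$ large on the positive imaginary axis. Remove one observation at a time from $D$, and apply the Sherman–Morrison formula and the concentration of Gaussian quadratic forms. This gives
$$\tau\{P_\pm S_1(z-D)^{-1}\}\to\frac{r_\pm G_\pm}{\Psi(0)},\qquad\tau\{P_\pm S_2(z-D)^{-1}\}\to\frac{(1-r_\pm)G_\pm}{\Psi(1)}.$$
Substituting in $D(z-D)^{-1}=z(z-D)^{-1}-I$ yields
$$G_\pm\,\chi(r_\mp)=-\rho_\pm,\qquad\text{where }\ \chi(r)=\frac1{r\Psi(0)}-\frac1{(1-r)\Psi(1)}-z.$$
The rational functions $\Psi\chi$ and $\phi-z$ therefore have the same simple poles, the same residues, and the same value at infinity. They are equal, so the two zeros of $\Psi$ solve $\phi(r)=z$.

For large $z$, these zeros are $r_\mp-\gamma\rho_\pm/z+O(z^{-2})$, and they lie in the upper half-plane. The other two solutions are $1/z+O(z^{-2})$ and $1+1/z+O(z^{-2})$, and they lie in the lower half-plane. No solution is real when $z$ is nonreal. So for every $z$ in the upper half-plane there are exactly two solutions $\theta,\theta'$ in the upper half-plane. By analytic continuation,
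$$\gamma G_\pm(z)=\frac{(r_\mp-\theta)(r_\mp-\theta')}{r_\mp-r_\pm}.\tag{B1}$$

Now let $x\ne0$ be real. The function $\phi$ runs from $-\infty$ to $+\infty$ on $(r_-,r_+)$. The number of roots of $\phi=x$ in this interval, counted with multiplicity, is therefore odd. If $x\in\mathcal S$, there is just one nonreal conjugate pair, and the root $g(x)$ is unique and simple, with $\phi'(g)>0$. As $z=x+iy$ and $y\downarrow0$, the pair $\{\theta,\theta'\}$ then tends to $\{g(x),\zeta(x)\}$. If $x\notin\mathcal S$, both limits are real.

The functions (B1) are locally bounded away from $z=0$. By Stieltjes inversion, off the origin $\nu_\pm$ are absolutely continuous and carried by $\mathcal S$. With $\nu=\nu_-+\nu_+$, we obtain there
$$d\nu=\frac{\operatorname{Im}\zeta}{\pi\gamma}\,dx,\qquad d\nu_+=\frac{g-r_-}{r_+-r_-}\,d\nu,\qquad d\nu_-=\frac{r_+-g}{r_+-r_-}\,d\nu.\tag{B2}$$
In particular, $r_-\nu_-+r_+\nu_+=g\nu$ off the origin.

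**Step 2: the posterior mean.** Up to a positive factor, $\hat R$ is the gradient of the convex, conjugation-invariant function
$$D\mapsto\log E_O\exp\{\tfrac n2\operatorname{tr}(RD)\}.$$
Invariance under sign changes makes $\hat R$ diagonal in any eigenbasis of $D$. Invariance under transpositions, together with convexity, orders its diagonal entries in the same way as the eigenvalues of $D$. Hence $\hat R=\psi(D)$ for a random nondecreasing function $\psi:\mathbb R\to[r_-,r_+]$.

Let $u$ be a polynomial with $\|u-g\|_{L^2(x^2\nu)}=\delta\le1$. Conditioning on $Z$ gives
$$E\tau\big[\{\hat R-u(D)\}^2D^2\big]=E\int(\psi-u)\,d\lambda_n,\qquad\lambda_n(\cdot)=\tau\big[\{R-u(D)\}D^2\mathbf 1_{(\cdot)}(D)\big].$$
The signed measure $\lambda_n$ is a combination of the two positive measures of Step 1, with polynomial weights that vanish at zero. By (B2), its limit is $\lambda=x^2(g-u)\nu$, and the limits of the two positive measures have no atoms off zero. So the distribution function of $\lambda_n$ converges to that of $\lambda$ uniformly, in probability.

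On a fixed compact interval, $\psi-u$ has uniformly bounded variation. Integration by parts and (F1) then show that $\int(\psi-u)\,d(\lambda_n-\lambda)\to0$ in $L^1$. The Cauchy–Schwarz inequality gives $|\int(\psi-u)\,d\lambda|\le C\delta$, where $C$ does not depend on $u$. Therefore
$$\limsup E\|\{\hat R-u(D)\}D\|_F^2/p\le C\delta.\tag{B3}$$

The symmetric polynomial $f=A-u(D)D$ thus satisfies $\limsup\|f-\hat N\|_n^2\le C\delta$. Polynomials are dense in $L^2(x^2\nu)$, so (A2) gives $\overline{\mathcal E}\le\underline{\mathcal E}$. By Theorem 1, the two are equal and $\mathcal E_n$ converges.

**Step 3: the constant.** Conditional expectation is an orthogonal projection, so
$$E\|\hat N\|_F^2=E\|N\|_F^2-E\|(R-\hat R)D\|_F^2.$$
From $E(S_a^2\mid O)=(1+1/n)\Sigma_a^2+\Sigma_a\operatorname{tr}(\Sigma_a)/n$, we get
$$E\|N\|_F^2/p\to4+\gamma\int\Big(\frac{\bar r}r+\frac{1-\bar r}{1-r}\Big)d\mu.$$
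By (B3), (B2) and letting $\delta\to0$,
$$E\|(R-\hat R)D\|_F^2/p\to\sum_\pm\int x^2(r_\pm-g)^2d\nu_\pm=\int x^2(g-r_-)(r_+-g)\,d\nu.$$
Finally, $\tau(\hat N)\to2$ in $L^2$ and $np/(2p_*)\to1/\gamma$. Combining these limits gives (5). ∎

## APPENDIX C

## PROOF OF THEOREM 3

Write $\Delta_a=S_a-\Sigma_a$. Given $O$, the matrices $\Delta_1$ and $\Delta_2$ are independent and centered. For a fixed symmetric matrix $A$,
$$E(\Delta_aA\Delta_a\mid O)=\{\Sigma_aA\Sigma_a+\Sigma_a\operatorname{tr}(\Sigma_aA)\}/n.\tag{C1}$$

### C.1 | An upper bound on the information

Let $J=N-N^\top$. For antisymmetric $\Omega$, let $\partial_\Omega$ denote differentiation along $R\mapsto e^{s\Omega}Re^{-s\Omega}$. Then $\partial_\Omega\operatorname{tr}N=\operatorname{tr}(\Omega J)$. Haar invariance gives the Schwinger–Dyson identity[21]
$$E(\partial_\Omega F\mid Z)=\tfrac n2E\{F\operatorname{tr}(\Omega J)\mid Z\}$$
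for every smooth function $F$ of $R$.

Apply it with $\Omega=e_ie_{i'}^\top-e_{i'}e_i^\top$ and $F=R^je_ie_{i'}^\top R^l$, and sum over $i,i'$. For symmetric $A$, we have $\sum_{i,i'}(\Omega A-A\Omega)e_ie_{i'}^\top=pA^\circ$. Using this identity and its transpose,
$$E(R^jJR^l\mid Z)=\frac pn\,E\{\tau(R^j)R^l-\tau(R^l)R^j\mid Z\}.\tag{C2}$$
The right side has spectral norm at most $p/n$.

For an antisymmetric polynomial $\omega(r,r')=\sum c_{jl}r^jr'^l$, put
$$N'=\tfrac12(N+N^\top)+\sum c_{jl}R^jJR^l,\qquad\beta(r,r')=\tfrac12(r+r')+(r'-r)\,\omega(r,r').$$
By (C2) and the symmetry of $\hat N$, we have $\|\hat N-E(N'\mid Z)\|\le(p/n)\sum|c_{jl}|$. In the eigenbasis of $R$, the $(i,j)$ entry of $N'-2I$ is
$$\frac{\beta(r_i,r_j)}{r_ir_j}(\Delta_1)_{ij}+\frac{1-\beta(r_i,r_j)}{(1-r_i)(1-r_j)}(\Delta_2)_{ij}.$$
The diagonal entries make an asymptotically negligible contribution to $\|N'\|_n$. Jensen's inequality therefore yields
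$$\overline{\mathcal E}^{1/2}\le\Big[\iint\Big\{\frac{\beta^2}{rr'}+\frac{(1-\beta)^2}{(1-r)(1-r')}\Big\}d\mu\,d\mu\Big]^{1/2}+\sqrt\gamma\sum|c_{jl}|.\tag{C3}$$

### C.2 | Part (a)

The upper bound is (C3) with $\omega=0$, simplified using the symmetry of $\mu$.

For the lower bound, let $f_1=S_1+S_2$, $f_2=S_1S_2+S_2S_1$, and $\sigma=\int r(1-r)\,d\mu=(1-m_2)/4$. By (3), $\kappa(f_1)=1$ and $\kappa(f_2)=2\sigma+1/2$. Also $v(f_1)=1/2$.

Expand $f_2$ into the four parts that contain neither $\Delta_a$, only $\Delta_1$, only $\Delta_2$, and both. These parts are orthogonal. By (C1) and $\int r(1-r)^2d\mu=\int r^2(1-r)\,d\mu=\sigma/2$, their contributions to $v(f_2)$ are
$$\frac{m_4-m_2^2}{4\gamma},\qquad\frac\sigma2+2\sigma^2,\qquad\frac\sigma2+2\sigma^2,\qquad\frac{\gamma\sigma}2.$$
Similarly, $\langle f_1,f_2\rangle_n\to2\iint rr'(2-r-r')\,d\mu\,d\mu=2\sigma$.

So $f_3=f_2-4\sigma f_1$ is asymptotically orthogonal to $f_1$, and
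$$\kappa(f_3)=\frac{m_2}2,\qquad v(f_3)=\sigma\Big(m_2+\frac\gamma2\Big)+\frac{m_4-m_2^2}{4\gamma}.$$
Optimizing over the span of $f_1$ and $f_3$ gives $\underline{\mathcal E}\ge2+\kappa(f_3)^2/v(f_3)$, which is the stated bound.

### C.3 | Part (b)

The integrand in (C3) takes its minimum $1/V$ at $\beta=rr'/V$. The functions $(r'-r)\omega$, with $\omega$ an antisymmetric polynomial, are dense among the symmetric functions in $L^2(\mu\otimes\mu)$. Indeed, if a symmetric function $u$ is orthogonal to all of them, then $(r'-r)u$ is orthogonal to every polynomial. It therefore vanishes, and so does $u$, because the diagonal is a null set. Letting $\gamma\to0$ in (C3) and then optimizing over $\omega$ gives $\limsup_{\gamma\to0}\overline{\mathcal E}\le\iint1/V$.

Conversely, for a symmetric polynomial $\omega=\sum c_{jl}r^jr'^l$, take
$$f=\sum c_{jl}S_1^j(S_1+S_2-I)S_1^l.$$
By (F1), with high probability $f=\sum c_{jl}R^j(\Delta_1+\Delta_2)R^l+O(\gamma)$ in spectral norm. Hence $v(f)\le\iint\omega^2V+O(\sqrt\gamma)$.

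In $\partial f$, every term that retains the factor $S_1+S_2-I$ is $O(\sqrt\gamma)$. So $\kappa(f)=\iint\omega+O(\sqrt\gamma)$. Therefore
$$\liminf_{\gamma\to0}\underline{\mathcal E}\ge\iint(2\omega-\omega^2V)\,d\mu\,d\mu.$$
Let $\omega$ tend uniformly to $1/V$.

### C.4 | Part (c)

For $f=S_1/\bar r+S_2/(1-\bar r)$, we have $\kappa(f)=2$ and
$$v(f)=2+\gamma^{-1}\operatorname{var}_\mu\Big\{\frac r{\bar r}+\frac{1-r}{1-\bar r}\Big\}.$$
This gives the lower bound.

For the upper bound, let $Z'$ stack $U\Sigma_1^{-1}$ and $W\Sigma_2^{-1}$, so that $N=Z'^\top Z/n$. Let $\Pi$ be the projection onto the row space of $Z$. Then $\hat N\Pi=\hat N$. Since $\hat N$ is symmetric, it follows that $\hat N=\Pi\hat N=E(\Pi N\mid Z)$.

In the eigenbasis of $R$, both $ZZ^\top$ and $ZZ'^\top$ are sums of $p$ independent rank-one $2n\times2n$ matrices with Gaussian factors. The mean of $ZZ'^\top/p$ is $I$, and the mean of $ZZ^\top/p$ has eigenvalues in $[\epsilon,1]$. By Bernstein's inequality and a net argument,[16] for large $\gamma$ each of these two matrices is within $C/\sqrt\gamma$ of its mean in spectral norm, outside an exponentially unlikely event. Outside that event,
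$$\|\Pi N\|_F^2=n^{-2}\big\|(ZZ^\top)^{-1/2}ZZ'^\top(ZZ^\top)^{1/2}\big\|_F^2\le\frac{2p^2}n\Big(1+\frac C{\sqrt\gamma}\Big).$$
The exceptional event contributes $o(1)$, by (F1). Jensen's inequality now gives $\overline{\mathcal E}\le2+C/\sqrt\gamma$. ∎

## REFERENCES

1. Fan X, Fang K, Ma S, Wang S, Zhang Q. Assisted graphical model for gene expression data analysis. *Stat Med*. 2019;38(13):2364–2380.
2. Yin J, Li H. A sparse conditional Gaussian graphical model for analysis of genetical genomics data. *Ann Appl Stat*. 2011;5(4):2630–2650.
3. Yi H, Zhang Q, Sun Y, Ma S. Assisted estimation of gene expression graphical models. *Genet Epidemiol*. 2021;45(4):372–385.
4. Ren Z, Sun T, Zhang CH, Zhou HH. Asymptotic normality and optimalities in estimation of large Gaussian graphical models. *Ann Stat*. 2015;43(3):991–1026.
5. Janková J, van de Geer S. Semiparametric efficiency bounds for high-dimensional models. *Ann Stat*. 2018;46(5):2336–2359.
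6. Robins JM, Ritov Y. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat Med*. 1997;16:285–319.
7. Ledoit O, Péché S. Eigenvectors of some large sample covariance matrix ensembles. *Probab Theory Relat Fields*. 2011;151:233–264.
8. Bun J, Allez R, Bouchaud JP, Potters M. Rotational invariant estimator for general noisy matrices. *IEEE Trans Inf Theory*. 2016;62(12):7475–7490.
9. Pourkamali F, Barbier J, Macris N. Matrix inference in growing rank regimes. arXiv:2306.01412; 2023.
10. Semerjian G. Matrix denoising: Bayes-optimal estimators via low-degree polynomials. *J Stat Phys*. 2024;191:139.
11. Yekutieli D, Xiang D, Wallin J, Bogdan M. Hierarchical Bayesian estimation of covariance matrices. arXiv:2606.24751; 2026.
12. Barbier J, Camilli F, Mondelli M, Xu Y. Information limits and Thouless-Anderson-Palmer equations for spiked matrix models with structured noise. arXiv:2405.20993; 2024.
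13. Fan Z, Johnstone IM. Eigenvalue distributions of variance components estimators in high-dimensional random effects models. *Ann Stat*. 2019;47(5):2855–2886.
14. Hyvärinen A. Estimation of non-normalized statistical models by score matching. *J Mach Learn Res*. 2005;6:695–709.
15. Voiculescu D. The analogues of entropy and of Fisher's information measure in free probability theory V. *Invent Math*. 1998;132:189–227.
16. Vershynin R. *High-Dimensional Probability*. Cambridge University Press; 2018.
17. Meckes ES. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press; 2019.
18. Gill RD, Levit BY. Applications of the van Trees inequality: a Bayesian Cramér-Rao bound. *Bernoulli*. 1995;1:59–79.
19. Bickel PJ, Ritov Y, Tsybakov AB. Simultaneous analysis of Lasso and Dantzig selector. *Ann Stat*. 2009;37(4):1705–1732.
20. Raskutti G, Wainwright MJ, Yu B. Restricted eigenvalue properties for correlated Gaussian designs. *J Mach Learn Res*. 2010;11:2241–2259.
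21. Collins B, Guionnet A, Maurel-Segala E. Asymptotics of unitary and orthogonal matrix integrals. *Adv Math*. 2009;222:172–215.
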